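# One Inequality for Clipped Federated Averaging under Fat-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradients in federated learning (FL) may have a finite $\alpha$-moment only for some $\alpha\in(1,2]$. For this setting, Yang, Qiu and Liu introduced FAT-Clipping, which clips either once per round (PR) or once per iteration (PI). They analyzed it in four theorems, one for each variant and objective class. We derive all four guarantees from one elementary inequality, which compares a communication round with an exact gradient step by their distances to a target point. Two choices of target give the strongly convex and nonconvex results. With $m$ clients, $K$ local steps and $T$ rounds, PI attains objective gap $\tilde{\mathcal O}((mKT)^{\frac{2-2\alpha}{\alpha}})$ and squared gradient norm $\mathcal O((mKT)^{\frac{2-2\alpha}{3\alpha-2}})$, respectively. PR attains the same rates with $mT$ in place of $mKT$, which removes the growing powers of $K$ from its original bounds. A few details of the original statements need correction, and we give counterexamples showing why.

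## 1 Introduction

In federated learning, clients take several stochastic gradient steps on their own data, and a server averages the results [2]. The standard analysis needs gradient noise of finite variance. Yang, Qiu and Liu [1] gave evidence that this condition can fail, and showed that clipping yields convergence under a bounded $\alpha$-moment. Their main result, Theorems 1–4 of [1], gives rates for the two variants of FAT-Clipping. The PI rates have linear speedup in both $m$ and $K$.

That analysis, however, proceeds case by case. Each variant has its own lemma, which bounds the second moment, variance and bias of the aggregated update. The PI lemma relies on two further lemmas from [3, 4], and four convergence arguments follow. The variance estimate for PI is also delicate, because later gradients in a round depend on earlier noise. This raises a question: *can one estimate handle both variants and both objective classes?*

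We show that it can. Our contributions are as follows.

- We write both variants as an average of clipped vectors and prove one inequality for that average (Lemma 1). The proof uses only the triangle and Cauchy–Schwarz inequalities and the orthogonality of martingale differences.
- We obtain the strongly convex rates by applying Lemma 1 at the minimizer, and the nonconvex rates by applying it at $x_t-\nabla f(x_t)/L$. No result from earlier analyses of clipping or FL is needed.
- We compare our bounds with those of [1] term by term. Two learning rates, one logarithm and one constant factor differ. Section 5 shows that the printed version fails in each of these places. Remarks 1 and 2 also record some misprints.

**Table 1.** Rates for the objective gap (strongly convex) and the squared gradient norm (nonconvex).

| Method | Strongly convex | Nonconvex |
|---|---|---|
| PR, as stated in [1] | $\mathcal O((mT)^{\frac{2-2\alpha}{\alpha}}K^{\frac2\alpha})$ | $\mathcal O((mT)^{\frac{2-2\alpha}{3\alpha-2}}K^{\frac{4-2\alpha}{3\alpha-2}})$ |
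| PR, this paper | $\tilde{\mathcal O}((mT)^{\frac{2-2\alpha}{\alpha}})$ | $\mathcal O((mT)^{\frac{2-2\alpha}{3\alpha-2}})$ |
| PI, [1] and this paper | $\tilde{\mathcal O}((mKT)^{\frac{2-2\alpha}{\alpha}})$ | $\mathcal O((mKT)^{\frac{2-2\alpha}{3\alpha-2}})$ |

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. Appendix A contains the complete proof.

## 2 Related work

Three lines of work bear on our argument.

**1) Federated learning.** FedAvg is due to McMahan et al. [2]. Karimireddy et al. [3] analyze it with separate client and server learning rates. They split local updates into a predictable part and a martingale part, and we use the same split. Example 2 is an instance of the client drift that they describe.

**2) Clipping under heavy tails.** The closest work is [1], which supplies the algorithms, assumptions and target rates. Its estimates for a single clipped vector come from Zhang et al. [4], and similar truncation estimates appear in [5]. We reprove them in one line.

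Later analyses address different settings. Lee, Zaheer and Li [6] study local updates with coordinate-wise clipping and adaptive servers. Nobile and Grohs [7] give a short nonconvex proof for per-sample clipping, with a large batch evaluated at a single point. Armacki, Cai and Sayed [8] prove linear speedup for decentralized clipping under a weaker, centered moment condition, with communication after every step. The last two do not treat local updates.

**3) Inexact gradient methods.** Decomposing an update into gradient, bias and noise is standard [9]. Measuring nonconvex progress by the distance to a point that depends on the current iterate is an idea used by Davis and Drusvyatskiy [10]. They use a proximal point, whereas an explicit gradient step suffices here. The geometric weights in the strongly convex case are those of [1, 3, 11]. Our contribution is the reduction of all four cases to Lemma 1, together with the corrections.

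## 3 Fat-tailed gradients in federated learning

**1) Problem statement.** The goal is to minimize
$$f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad x\in\mathbb R^d.$$
Client $i$ can evaluate stochastic gradients $\nabla f_i(x,\xi)$. Samples are independent across clients and steps, and different clients may have different distributions.

**2) The moment condition and strong convexity.** In [1], the bound $\mathbb E\|\nabla f_i(x,\xi)\|^\alpha\le G^\alpha$ is imposed on all of $\mathbb R^d$. It implies $\|\nabla f\|\le G$ everywhere, which no strongly convex function satisfies (cf. [12]). Read literally, the strongly convex theorems of [1] are therefore vacuous.

As in [4], we allow projection $\Pi$ onto a closed convex set $X$ and require the bound only on $X$. The choice $X=\mathbb R^d$ gives exactly the algorithms and assumptions of [1], while a bounded $X$ admits strongly convex examples. Our proofs use the bound only at queried points. They therefore also cover the unprojected algorithms when the bound is assumed along the trajectory.

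## 4 A unified analysis of the FAT-Clipping framework

### 4.1 The PR and PI algorithms

Let $C_\lambda(y)=\min\{1,\lambda/\|y\|\}\,y$, with $C_\lambda(0)=0$, and fix $x_1\in X$. In round $t$, client $i$ starts at $x_{t,i}^1=x_t$. For $k=1,\dots,K$, it draws $g_{t,i}^k=\nabla f_i(x_{t,i}^k,\xi_{t,i}^k)$. Its local steps and message are
$$
\begin{aligned}
\text{PR:}\quad&x_{t,i}^{k+1}=\Pi\big(x_{t,i}^k-\eta_Lg_{t,i}^k\big),&&\tilde\Delta_t^i=C_\lambda\Big(\sum_k g_{t,i}^k\Big),\\
\text{PI:}\quad&x_{t,i}^{k+1}=\Pi\big(x_{t,i}^k-\eta_LC_\lambda(g_{t,i}^k)\big),&&\tilde\Delta_t^i=\sum_kC_\lambda(g_{t,i}^k).
\end{aligned}
$$
The server sets $x_{t+1}=\Pi\big(x_t-\frac{\eta\eta_L}{m}\sum_i\tilde\Delta_t^i\big)$.

Since $C_\lambda(Ky)=KC_{\lambda/K}(y)$, both variants have the form
$$
x_{t+1}=\Pi(x_t-\gamma v),\qquad v=\frac1n\sum_{j=1}^nC_\tau(y_j),\qquad \gamma=\eta\eta_LK. \tag{1}
$$
The table below specifies $y_j$, $n$ and $\tau$. It also defines the two error parameters $b$ and $V$, using
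$$S=G^\alpha\tau^{2-\alpha},\qquad \sigma^2=S/n,\qquad \delta=L\eta_LK.$$

| | vectors $y_j$ | $n$ | $\tau$ | $b$ | $V$ |
|---|---|---|---|---|---|
| PR | client averages $\frac1K\sum_kg_{t,i}^k$ | $m$ | $\lambda/K$ | $S/\tau+\delta G/2$ | $\sigma^2$ |
| PI | single gradients $g_{t,i}^k$ | $mK$ | $\lambda$ | $S/\tau+\delta\sqrt S/2$ | $\sigma^2+2b\sigma$ |

### 4.2 Convergence analysis

We work under the three assumptions of [1], each for every client $i$.

**Assumption 1 (Smoothness).** $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2 (Unbiasedness).** $\mathbb E\nabla f_i(x,\xi)=\nabla f_i(x)$ for $x\in X$.

**Assumption 3 (Bounded $\alpha$-moment).** $\mathbb E\|\nabla f_i(x,\xi)\|^\alpha\le G^\alpha$ for $x\in X$, where $\alpha\in(1,2]$.

**Lemma 1 (One round versus one gradient step).** *Under Assumptions 1–3, both variants satisfy, for every $z\in X$ determined by $x_t$,*
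$$
\mathbb E\big[\|x_{t+1}-z\|^2\mid x_t\big]\le\big(\|x_t-\gamma\nabla f(x_t)-z\|+\gamma b\big)^2+\gamma^2V. \tag{2}
$$

To state the rates, put $N=nT$. Thus $N=mT$ for PR and $N=mKT$ for PI. The rates, but not the explicit bounds, use the condition
$$
\eta_LK\le\tau^{1-\alpha}\quad\text{(PR)},\qquad\qquad \eta_LK\le\tau^{-\alpha/2}\quad\text{(PI)}. \tag{3}
$$
Constants hidden in the rates do not depend on $m$, $K$ or $T$.

**1) Convergence in the strongly convex case.**

**Theorem 1.** *Let Assumptions 1–3 hold, and let $f$ be $\mu$-strongly convex with global minimizer $x^*\in X$. Put $R=\|x_1-x^*\|$ and $q=1-\mu\gamma/2$, and suppose $\frac2{\mu T}\le\gamma<\frac2\mu$. Draw $\bar x_T=x_t$, $1\le t\le T$, with probability proportional to $q^{1-t}$. Then both variants satisfy*
$$
\mathbb Ef(\bar x_T)-f(x^*)\le\frac\mu2R^2e^{-\mu\gamma T/2}+\frac{b^2}\mu+\frac{\gamma S}2. \tag{4}
$$
*When $\gamma\le\frac1{2L}$, they also satisfy*
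$$
\mathbb Ef(\bar x_T)-f(x^*)\le\mu R^2e^{-\mu\gamma T/2}+\frac{2b^2}\mu+\gamma V. \tag{5}
$$
*In particular, assume (3) and take $\tau=N^{1/\alpha}$ and $\gamma=\frac{2c\ln T}{\mu T}$, where $c\ge1$ is a constant with $T^{-c}\le N^{\frac{2-2\alpha}\alpha}$. For $T$ above a threshold depending only on $cL/\mu$,*
$$\mathbb Ef(\bar x_T)-f(x^*)=\mathcal O\big(N^{\frac{2-2\alpha}\alpha}\ln T\big).$$

**Remark 1 (Comparison with Theorems 1 and 3 of [1]).** Write $B=G^\alpha\lambda^{1-\alpha}$.

For PI, $b^2\le2B^2+2\delta^2S$. Hence (4) implies the inequality of [1, Theorem 3], once the expectation and the factor $R^2$ dropped there are restored. Our choices of $\lambda$, $\eta_L$ and $c$ are those of [1].

For PR, $S\le G^\alpha\lambda^{2-\alpha}$ and
$$
b^2=(K^{\alpha-1}B+\delta G/2)^2\le K^2B^2+\delta GKB+\delta^2G^2. \tag{6}
$$
Hence (4) implies the inequality derived in the proof of [1, Theorem 1]. The statement of that theorem displays the PI bound instead. This must be a misprint: with $\gamma,\delta,\lambda,T$ fixed, that bound does not depend on $K$, whereas PR moves at most $\gamma\lambda/K$ per round.

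The PR choices in [1] are $\lambda=(mKT)^{1/\alpha}$ and $\eta_L\le\lambda^{1-\alpha}$. They make both $b^2$ and $\sigma^2/T$ of order at most $K^2\lambda^{2-2\alpha}=(mT)^{\frac{2-2\alpha}\alpha}K^{\frac2\alpha}$, so (5) covers that tuning too.

For both variants, the value of $\gamma$ printed in [1] has an extra factor $mK$ in its denominator. The printed PR rate also omits $\ln T$. Example 1 shows that both need correction.

**2) Convergence in the nonconvex case.**

**Theorem 2.** *Let Assumptions 1–3 hold with $X=\mathbb R^d$, and suppose $L\gamma\le1$. Then both variants satisfy*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{2\big(f(x_1)-\mathbb Ef(x_{T+1})\big)}{\gamma T}+b^2+L\gamma V. \tag{7}
$$
*In particular, if $f$ is bounded below, (3) holds, $\tau=N^{\frac1{3\alpha-2}}$ and $\gamma=n\tau^{-\alpha}$, then*
$$\min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2=\mathcal O\big(N^{\frac{2-2\alpha}{3\alpha-2}}\big).$$

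**Remark 2 (Comparison with Theorems 2 and 4 of [1]).** We read $f(x_T)$ in those theorems as $\mathbb Ef(x_{T+1})$, which is what their telescoping sums produce.

For PR, (6) shows that (7) implies the inequality of [1, Theorem 2] term by term. It therefore also gives the rate of [1] under the tuning used there.

For PI, the error term in [1, Theorem 4] is $\mathcal E=2B^2+2\delta^2S+L\gamma\sigma^2$. By Cauchy–Schwarz, ours satisfies
$$b^2+L\gamma V\le\big(B+\tfrac12\delta\sqrt S+\sqrt{L\gamma}\,\sigma\big)^2\le\tfrac{13}8\,\mathcal E.$$
The factor $13/8$ cannot be replaced by $1$ in the resulting bound (Example 3). The reason is that early noise is correlated with later drift, which the variance estimate in [1, Lemma 2] omits.

Our PI choices of $\lambda$ and $\eta\eta_L$ are those of [1]. There, the bound in (3) is imposed on $\eta_L$ rather than $\eta_LK$. Under that weaker condition, (7) still gives the stated rate for fixed $K$. Uniformly in $K$, the rate is then false (Example 2).

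We do not revisit two separate results in [1]: the lower bounds, which it takes from [4], and its supplementary finite-variance analysis of PR.

## 5 Counterexamples

These examples justify the corrections above and play no part in the proofs. All have $\alpha=2$ and $L=1$.

**Example 1 (The strongly convex learning rate and the logarithm).** Take $f_i(x)=x^2/2$, $X=[-1,1]$, $x_1=1$ and $K=1$, so the two variants coincide. Let the stochastic gradient be $x\pm1$ with equal probabilities. For $\lambda\ge2$ and $\gamma\le1$, clipping and the server projection are inactive, and
$$\mathbb Ex_{t+1}^2=(1-\gamma)^2\,\mathbb Ex_t^2+\gamma^2/m.$$
Hence $\mathbb Ex_t^2\ge\max\{(1-\gamma)^{2T},\gamma/(2m)\}$ for all $t\le T$.

For large $T$, [1] permits $m=16$ and $c=2$, and prescribes $\gamma=\frac{2c\ln T}{\mu mKT}=\frac{\ln T}{4T}$. The error is then $\Omega(T^{-1/2})$ rather than $\tilde{\mathcal O}(1/T)$. The same lower bound holds for every smaller $\gamma$, while every larger $\gamma\le1$ gives error $\Omega(\ln T/T)$. So the logarithm is also needed.

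**Example 2 (The local learning rate of PI).** Take $m=2$, $x_1=0$ and $T=2K$ with $K\ge2$. Use exact gradients $f_1'(x)=C_2(x-1)$ and $f_2'(x)=\frac12C_2(x+1)$. Theorem 4 of [1] permits
$$\lambda=\sqrt{2K},\qquad \eta_L=1/\sqrt{2K},\qquad \eta=\sqrt{2/K}\le1.$$
Then $\gamma=1$ and the algorithm never clips. From $x\in[-1,1]$, the clients end at
$$1-(1-\eta_L)^K(1-x)\qquad\text{and}\qquad-1+(1-\eta_L/2)^K(1+x).$$
The average of these points has absolute value at most $\epsilon=(1-\eta_L/2)^K$. The next iterate is a convex combination of $x$ and this average, so $|x_t|\le\epsilon$ for all $t$. On $[-1,1]$ we have $f'(x)=(3x-1)/4$. As $K\to\infty$, we get $\epsilon\to0$ and $\min_t|f'(x_t)|^2\to1/16$, although the claimed rate tends to zero.

**Example 3 (The constant for PI).** Let $m$ be large, and take $K=2$, $T=\gamma=1$, $x_1=0$, $\lambda=m^2$ and $\eta_L=h=\frac1{64m}$. In an orthonormal basis $e_0,\dots,e_m$, put
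$$a=\tfrac{12}m e_0,\qquad u_i=\tfrac13(e_0+\sqrt8\,e_i),\qquad s_i(x)=\langle u_i,x\rangle.$$
Define $f_i$ by $f_i(0)=0$ and
$$\nabla f_i(x)=a+C_{1/2}\big(x-s_i(x)u_i\big)-\min\{|s_i(x)|,\tfrac12\}\,u_i.$$
This field is a 1-Lipschitz gradient of norm less than $1$. For $\|x\|\le\frac12$,
$$f_i(x)=\langle a,x\rangle+\tfrac12\|x\|^2-s_i(x)_+^2.$$

Let $\xi=-3$ with probability $\frac1{10}$, and $\xi=\frac13$ otherwise. It has mean $0$ and variance $1$. Use the sample loss $f_i+\xi\chi_i$, where $\chi_i$ is a sum of three disjoint smooth bumps supported in $\|x\|\le4h$. Choose them so that $\|\nabla\chi_i\|\le1$ everywhere, and $\nabla\chi_i=e_i$ at $0$ and at both values of $-h(a+\xi e_i)$. These are the only points client $i$ can query. Assumption 3 holds with $G^2=1+\mathcal O(m^{-2})$, and the algorithm never clips.

With samples $\xi,\xi'$, the $e_i$-coordinate of client $i$'s message is $Z+\xi'$, where
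$$Z=(1-h)\xi-\tfrac{2\sqrt8}3h\big(\sqrt8-\tfrac4m\big)\mathbf 1_{\{\xi=-3\}}.$$
Since $\mathbb E[\xi Z]=1+\frac35h-\mathcal O(h/m)$, Cauchy–Schwarz gives $\operatorname{Var}Z\ge1+h$. By independence,
$$\mathbb E\|v-a\|^2\ge\frac{2+h}{4m}=\frac1{2m}+\frac1{256m^2}.$$

The vector $v$ lies within $2h$ of $a+\frac1{2m}\sum_i(\xi_i+\xi_i')e_i$. Thus $\|v\|\le\frac12$ and $s_i(v)\ge\frac4m-\frac3m-2h>0$. As $x_2=-v$, it follows that $2(f(x_1)-f(x_2))=\|a\|^2-\|v-a\|^2$. Inequality (7) with error term $\mathcal E$ would therefore force
$$\mathbb E\|v-a\|^2\le\frac{2G^4}{\lambda^2}+8h^2G^2+\frac{G^2}{2m}=\frac1{2m}+\frac1{512m^2}+\mathcal O(m^{-3}),$$
which is a contradiction.

## 6 Conclusions and future work

Both variants of FAT-Clipping average clipped vectors, and one inequality compares that average with an exact gradient step. Two choices of target then give all four rates. The algorithm enters the rates only through $b$ and $V$, so the same argument applies to any method that satisfies (2). Establishing (2) under partial client participation is a natural next step.

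## References

[1] H. Yang, P. Qiu, and J. Liu, "Taming fat-tailed ('heavier-tailed' with potentially infinite variance) noise in federated learning," *NeurIPS*, 2022. arXiv:2210.00690.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[4] J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra, "Why are adaptive methods good for attention models?" *NeurIPS*, 2020.

[5] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, "Bandits with heavy tail," *IEEE Transactions on Information Theory*, vol. 59, no. 11, 2013.

[6] S. H. Lee, M. Zaheer, and T. Li, "Efficient distributed optimization under heavy-tailed noise," *ICML*, 2025. arXiv:2502.04164.

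[7] D. Nobile and P. Grohs, "Robust and fast training via per-sample clipping," arXiv:2605.02701, 2026.

[8] A. Armacki, H. Cai, and A. H. Sayed, "Decentralized SGD under heavy-tailed noise: Optimal convergence rates and the role of gradient clipping," arXiv:2610.10527, 2026.

[9] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[10] D. Davis and D. Drusvyatskiy, "Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions," arXiv:1802.02988, 2018.

[11] S. U. Stich, "Unified optimal analysis of the (stochastic) gradient method," arXiv:1907.04232, 2019.

[12] L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richtárik, K. Scheinberg, and M. Takáč, "SGD and Hogwild! Convergence without the bounded gradients assumption," *ICML*, 2018.

## Appendix A. Proofs for both variants

Each server step has length at most $\gamma\tau$, so all expectations involving the server iterates are finite.

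### A.1 Proof of Lemma 1

Condition on the history before round $t$, and write $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. List the $y_j$ client by client and, for PI, in the order of the local steps. Let $\mathbb E_j$ denote expectation given the samples that produce $y_1,\dots,y_{j-1}$. Assumption 3 gives $\mathbb E_j\|y_j\|^\alpha\le G^\alpha$, using convexity of $\|\cdot\|^\alpha$ in the PR case.

Every vector $y$ satisfies
$$\|C_\tau(y)\|^2+\tau\|y-C_\tau(y)\|=\|y\|\min\{\|y\|,\tau\}\le\tau^{2-\alpha}\|y\|^\alpha.$$
So, with $\tilde y_j=C_\tau(y_j)$,
$$\mathbb E_j\|\tilde y_j\|^2\le S,\qquad\|\mathbb E_j(\tilde y_j-y_j)\|\le S/\tau. \tag{8}$$

Write $v=\nabla f(x_t)+p+\zeta$, where
$$\zeta=\frac1n\sum_j(\tilde y_j-\mathbb E_j\tilde y_j),\qquad p=\frac1n\sum_j\mathbb E_j(\tilde y_j-y_j)+\Big[\frac1n\sum_j\mathbb E_jy_j-\nabla f(x_t)\Big].$$
The summands of $\zeta$ are martingale differences, hence orthogonal. By (8), each has second moment at most $S$. Thus $\mathbb E\zeta=0$ and $\|\zeta\|_2\le\sigma$.

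To bound the bracket in $p$, let
$$D=\frac1{mK}\sum_{i,k}\big(\nabla f_i(x_{t,i}^k)-\nabla f_i(x_t)\big),\qquad\text{so that}\qquad\|D\|\le\frac L{mK}\sum_{i,k}\|x_{t,i}^k-x_t\|.$$
The point $x_{t,i}^k$ is $k-1$ local steps from $x_t$, and the average of $k-1$ is less than $K/2$. Projection does not lengthen a step.

- **PR.** The clients are independent, so $p$ is deterministic and the bracket equals $\mathbb ED$. Each local step has mean length at most $\eta_LG$, so $\|\mathbb ED\|\le\delta G/2$.
- **PI.** The bracket equals $D$. By (8), each local step has $\|\cdot\|_2$-norm at most $\eta_L\sqrt S$, so $\|D\|_2\le\delta\sqrt S/2$.

In both cases, (8) now gives $\|p\|_2\le b$. Moreover, $\mathbb E\langle p,\zeta\rangle$ is zero for PR and at most $b\sigma$ for PI.

Put $w=x_t-\gamma\nabla f(x_t)-z$. Projection does not increase the distance to $z\in X$, and $\mathbb E\langle w,\zeta\rangle=0$. Therefore
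$$\mathbb E\|x_{t+1}-z\|^2\le\|w-\gamma p\|_2^2+\gamma^2\big(\|\zeta\|_2^2+2\mathbb E\langle p,\zeta\rangle\big)\le(\|w\|+\gamma b)^2+\gamma^2V.\qquad\blacksquare$$

### A.2 Proof of the bounds in Theorem 1

Take $z=x^*$. Write $a=\nabla f(x_t)$, $r_t=\|x_t-x^*\|$ and $F_t=f(x_t)-f(x^*)$. Strong convexity gives $\langle a,x_t-x^*\rangle\ge F_t+\frac\mu2r_t^2$, and smoothness gives $\|a\|^2\le2LF_t$. So for $\gamma\le\frac1{2L}$, the vector $w=x_t-\gamma a-x^*$ satisfies
$$\|w\|^2\le(1-\mu\gamma)r_t^2-2\gamma(1-L\gamma)F_t\le q^2r_t^2-\gamma F_t.$$
Apply Lemma 1 together with $(\|w\|+\gamma b)^2\le\|w\|^2/q+\gamma^2b^2/(1-q)$. With $\varepsilon=2b^2/\mu+\gamma V$, this yields
$$\gamma(\mathbb EF_t-\varepsilon)\le q\,\mathbb Er_t^2-\mathbb Er_{t+1}^2. \tag{9}$$
Multiply by $q^{1-t}$ and sum over $t\le T$. The right side telescopes to at most $qR^2$. Since $q^T\le e^{-\mu\gamma T/2}<\frac12$,
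$$\gamma\sum_{t=1}^Tq^{1-t}=\frac2\mu q^{1-T}(1-q^T)\ge\frac{q^{1-T}}\mu.$$
Dividing gives $\mathbb Ef(\bar x_T)-f(x^*)\le\varepsilon+\mu R^2q^T$, which proves (5).

The bound (4) is not needed for the rates. To obtain it, expand $\|x_t-x^*-\gamma v\|^2$ directly, using $\|\mathbb Ev-a\|\le b$ and $\mathbb E\|v\|^2\le S$ from A.1:
$$\mathbb E[r_{t+1}^2\mid x_t]\le(1-\mu\gamma)r_t^2-2\gamma F_t+2\gamma br_t+\gamma^2S.$$
Since $2br_t\le\frac\mu2r_t^2+\frac2\mu b^2$, this gives (9) with $2\gamma$ in place of $\gamma$ on the left and $\varepsilon=b^2/\mu+\gamma S/2$. The same summation proves (4). $\blacksquare$

### A.3 Proof of the bound in Theorem 2

Write $a=\nabla f(x_t)$ and $\theta=L\gamma\le1$, and take $z=x_t-a/L$. Completing the square in the smoothness inequality gives
$$2L\big(f(x_{t+1})-f(x_t)\big)\le-\|a\|^2+L^2\|x_{t+1}-z\|^2.$$
Here $L\|x_t-\gamma a-z\|=(1-\theta)\|a\|$. By Lemma 1 and convexity of the square,
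$$2L\,\mathbb E[f(x_{t+1})-f(x_t)\mid x_t]\le-\|a\|^2+\big((1-\theta)\|a\|+\theta b\big)^2+\theta^2V\le\theta\big(-\|a\|^2+b^2+\theta V\big).$$
Divide by $\theta$, take expectations and average over $t$ to obtain (7). $\blacksquare$

### A.4 Proof of the rates

Put $\rho=\tau^{2-2\alpha}$. For both variants, (3) and the definitions give
$$b^2=\mathcal O(\rho),\qquad V\le2\sigma^2+b^2,\qquad\gamma\sigma^2=G^\alpha\rho\cdot\frac{\gamma\tau^\alpha}n.$$

In Theorem 1, the conditions $\frac2{\mu T}\le\gamma\le\frac1{2L}$ hold once $T\ge3$ and $T/\ln T\ge4cL/\mu$. We have $\gamma\tau^\alpha/n=2c\ln T/\mu$ and $e^{-\mu\gamma T/2}=T^{-c}\le\rho$. So (5) is $\mathcal O(\rho\ln T)$, with $\rho=N^{\frac{2-2\alpha}\alpha}$.

In Theorem 2, we have $\gamma\tau^\alpha/n=1$ and $1/(\gamma T)=\tau^\alpha/N=\rho$. So (7) is $\mathcal O(\rho)$, with $\rho=N^{\frac{2-2\alpha}{3\alpha-2}}$. $\blacksquare$
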